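# The Critical Margin of the Kernel Trick in Reproducing Kernel Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much can be learned from a semi-inner-product kernel alone, in the worst case over feature maps into the unit ball of a given real Banach space. For infinite dimensional $L^p$ with $1<p<\infty$ and $p\ne2$, there is an explicit critical margin $\kappa_p\in(0,1)$; for example, $\kappa_4=(4/27)^{1/4}$. At margins up to $\kappa_p$, no algorithm that sees the features only through the kernel beats random guessing, whatever the sample size. Above $\kappa_p$ we find the minimax error up to a factor depending on $p$. For hyperplanes through the origin, a kernel perceptron then attains the best deterministic mistake bound up to an additive constant. The minimax absolute error of noiseless regression converges to exactly $\kappa_p$. The critical margin is positive in every uniformly convex and uniformly Fréchet differentiable space whose type or cotype index differs from 2, although it vanishes in some spaces not isomorphic to a Hilbert space.

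**Keywords:** reproducing kernel Banach spaces, semi-inner-products, kernel trick, margin, minimax lower bounds

## 1. Introduction

A kernel method learns from pairwise similarities between inputs. When the similarity is the inner product of features in a Hilbert space, nothing is lost in this way, since a Gram matrix determines its vectors up to isometry. This is the basis of the *kernel trick* (Schölkopf and Smola, 2002).

Zhang, Xu and Zhang (2009) extended kernel methods to reproducing kernel Banach spaces (RKBS). For a feature map $\Phi$ into a space $\mathcal W$ with semi-inner-product (s.i.p.) $[\cdot,\cdot]$, their measure of similarity is
$$G(x,x'):=[\Phi(x),\Phi(x')].\tag{1}$$
They showed that $G$ need not be positive definite and that different spaces can share a kernel. Their principal component analysis uses only $G$, whereas their interpolation, regularization and support vector schemes also use the norm of $\mathcal W$. We ask how far these last three results can be improved to schemes that use only $G$.

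Several lines of work bear on this question. With access to the features, every positive margin suffices for learning in a space of nontrivial type (Gurvits, 2001; Mendelson and Schechtman, 2004). For even exponents, the learning problems can be written in terms of kernels with more than two arguments (Der and Lee, 2007; Salzo and Suykens, 2016). Salzo and Suykens also remark that the two-argument kernel does not express the dual problem or its solution. This leaves open whether a different algorithm could learn from $G$, especially as indefinite similarities often do permit learning (Balcan et al., 2008). Recently, Ashlagi et al. (2026) found a sharp margin threshold for combinations of distance functions on metric spaces. Below their threshold the hypothesis class itself can be unlearnable. Our classes are learnable at every margin, and the obstacle is the information discarded by (1). We know of no earlier lower bound for all algorithms based on (1).

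For infinite dimensional real $L^p$, with $1<p<\infty$, $p\ne2$ and $p^{-1}+q^{-1}=1$, the answer is governed by
$$\kappa_p:=\max_{t>0}\frac{|t^{p-1}-t|}{(1+t^{p-1})^{1/q}\,(t^{p-1}+t^p)^{1/p}}.\tag{2}$$
Classification from $G$ is possible, uniformly over feature maps into the unit ball, if and only if the margin exceeds $\kappa_p$. In $L^4$, for instance, every labeling of any finite set can be separated with margin $0.62$ by unit features whose kernel matrix is the identity. Uniformity over feature maps is essential here, since an algorithm designed for one known feature map has no need of the kernel.

Section 2 sets up the model, and Section 3 proves a sharp inequality that replaces positive definiteness in $L^p$. Section 4 gives matching bounds for classification, online learning and regression. Section 5 treats general feature spaces and shows that no admissible renorming of $L^p$ lowers the threshold. Two longer proofs are given in the appendix.

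## 2. Learning from the Kernel Alone

All spaces are real, and $\mathbb N_n:=\{1,\dots,n\}$. A **feature space** is a nonzero, uniformly convex and uniformly Fréchet differentiable Banach space $\mathcal W$. Its s.i.p. is
$$[u,v]=v^*(u)=\frac{d}{dt}\Big|_{t=0}\frac12\|v+tu\|^2 .$$
It is linear in $u$, homogeneous in $v$, bounded by $\|u\|\|v\|$, and preserved by linear isometries. The duality mapping $v\mapsto v^*$ is a continuous norm-preserving bijection onto $\mathcal W^*$ (Giles, 1967).

**Definition 1** *A **task** in $\mathcal W$ consists of a finite set $X$, a probability $P$ on $X$, a map $\Phi$ from $X$ to the closed unit ball of $\mathcal W$, and labels $y:X\to\{-1,1\}$. It has **margin** $\gamma\in(0,1]$ if there are $w\in\mathcal W$ with $\|w\|\le1$ and $b\in\mathbb R$ such that*
$$y(x)\big([\Phi(x),w]+b\big)\ge\gamma,\qquad x\in X.\tag{3}$$
*A **kernel rule** is a possibly randomized rule that predicts the label of a test point from $X$, $P$, the whole kernel (1), and $n$ labeled points. The $n+1$ points are drawn independently from $P$. We denote by $R_n(\mathcal W,\gamma)$ the infimum, over kernel rules, of the worst probability of error on tasks with margin $\gamma$.*

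Condition (3) is the hard margin condition of Zhang et al. (2009, Section 5.3.2). A kernel rule may depend on $\mathcal W$ and $\gamma$, and its running time is unrestricted. Functions of the other form $[w,\Phi(\cdot)]$ are covered by passing to $\mathcal W^*$, which transposes $G$.

Call $y\in\{-1,1\}^N$ *compatible* with an $N\times N$ matrix $A$ if some task on $\mathbb N_N$ has kernel $A$, labels $y$ and margin $\gamma$. Call $A$ *shattered* if every $y$ is compatible with it. The feature map may change with $y$. Principal submatrices of a shattered matrix are shattered. Let $D(\mathcal W,\gamma)$ be the supremum of the sizes of shattered matrices. Two opposite unit vectors show that $D(\mathcal W,\gamma)\ge2$.

We use the one-inclusion theorem of Haussler et al. (1994). It states that if $S$ is finite and $\mathcal F\subseteq\{-1,1\}^S$ has VC dimension at most $D$, then some rule for predicting $y(s)$ from $y|_{S\setminus\{s\}}$ errs at no more than $D$ points $s$, for each $y\in\mathcal F$. The following consequence is standard.

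**Lemma 2** *Let $D:=D(\mathcal W,\gamma)$. If $D=\infty$ then $R_n(\mathcal W,\gamma)=1/2$ for all $n$. Otherwise*
$$\frac1{2e}\min\Big\{1,\frac{D-1}{n+1}\Big\}\le R_n(\mathcal W,\gamma)\le\frac D{n+1}.$$
*The rule giving the upper bound does not use $P$, and uses $G$ only on the sample and test points.*

**Proof** Let $S$ be the set of sample and test points. The labelings compatible with $G|_{S\times S}$ form a class of VC dimension at most $D$. If the test point occurs in the sample, return its label. Otherwise apply the one-inclusion rule of this class. At most $D$ of the $n+1$ choices of test position cause an error, so exchangeability gives the upper bound.

For the lower bounds, take a shattered matrix of size $N$ and choose $y$ uniformly at random. The label of an unseen point is independent of everything the rule receives. For uniform $P$ the error is thus at least $\frac12(1-1/N)^n$. If $D=\infty$, let $N\to\infty$ and note that guessing achieves $1/2$. If $D<\infty$, take $N:=\min\{D,n+2\}$ and give mass $1/(n+1)$ to each of $N-1$ points. Each of them is unseen with probability at least $1/e$. ■

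**Definition 3** *The **critical margin** $\kappa(\mathcal W)$ is the supremum of the $\gamma\in(0,1]$ with $D(\mathcal W,\gamma)=\infty$, and is $0$ if there are none.*

Thus $R_n=1/2$ below the critical margin and $R_n=O(1/n)$ above it.

Our lower bounds come from the following configurations. Vectors $u_1,\dots,u_N$ form a **$\gamma$-aligned orthonormal system** if, for some $w$ with $\|w\|\le1$,
$$[u_j,u_k]=\delta_{jk}\quad\text{and}\quad[u_j,w]\ge\gamma,\qquad j,k\in\mathbb N_N.$$
In a Hilbert space, Bessel's inequality forces $N\le\gamma^{-2}$.

**Lemma 4** *If such a system exists, then the $N\times N$ identity matrix is shattered at margin $\gamma$, with $b=0$.*

**Proof** Given $y$, set $\Phi(j):=y_ju_j$. Then $G(j,k)=y_jy_k\delta_{jk}=\delta_{jk}$ and $y_j[\Phi(j),w]\ge\gamma$. ■

On the span of the $u_j$, the functionals $\Phi(j)^*$ are the basis dual to the $\Phi(j)$. Both denseness conditions of Zhang et al. (2009, Theorem 10) hold there, so these kernels are s.i.p. reproducing kernels in their sense.

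For the upper bounds we need one more observation.

**Lemma 5** *Let $A$ be a $2k\times2k$ matrix shattered at margin $\gamma$, and let $B$ be any matrix of that size with entries in $[-1,1]$. Then there are $u_j$ in the unit ball with $[u_j,u_l]=A_{jl}$, and numbers $c_j=\pm1/(2k)$, such that*
$$\Big\|\sum_jc_ju_j\Big\|\ge\gamma,\qquad\sum_{j,l}c_jc_lB_{jl}\le\frac1k.$$

**Proof** Let $y_{2i-1}=-y_{2i}$, $i\in\mathbb N_k$, be independent random signs. The expectation of $\sum y_jy_lB_{jl}$ is at most $4k$. Fix $y$ for which the sum is at most $4k$, put $c:=y/(2k)$, and let the $u_j$ realize $y$. Since $\sum c_j=0$, averaging (3) gives $[\sum c_ju_j,w]\ge\gamma$. ■

## 3. A Substitute for Positive Definiteness

Fix $p\in(1,\infty)\setminus\{2\}$ and write $t^{\langle r\rangle}:=|t|^r\operatorname{sgn}t$. In any feature space set
$$\langle u,v\rangle_p:=\|v\|^{p-2}[u,v],\qquad\langle u,0\rangle_p:=0.$$
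This is the derivative of $\|\cdot\|^p/p$ at $v$ in the direction $u$. It is additive over the summands of an $\ell^p$ sum, and in $L^p$ it equals $\int uv^{\langle p-1\rangle}$.

The quotient in (2) is $|\mathbb E\xi_t|/\|\xi_t\|_p$, where the random variable $\xi_t$ takes the values $1$ and $-t$ with the probabilities that make $\mathbb E\xi_t^{\langle p-1\rangle}=0$. It is invariant under $t\mapsto1/t$ and tends to zero at infinity, so the maximum is attained. We have $\kappa_p>0$ because $p\ne2$, and $\kappa_p<1$ by Jensen's inequality. Rescaling a maximizer, we fix a two-valued random variable $\xi$ with
$$\mathbb E\xi=1,\qquad\mathbb E\xi^{\langle p-1\rangle}=0,\qquad\|\xi\|_p=1/\kappa_p,\tag{4}$$
and define $\lambda_p:=q/\mathbb E|\xi|^{p-2}$.

The idea of using a two-valued function for which just one of the first two expectations in (4) vanishes goes back to Opial (1967), in his study of weak convergence in $L^p$.

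**Lemma 6** *We have $\lambda_p\ge1-\kappa_p^p$, and*
$$\kappa_p^p|t|^p+\lambda_pt^{\langle p-1\rangle}\ge pt-(p-1),\qquad t\in\mathbb R.\tag{5}$$

**Proof** We first claim that every finitely valued $\zeta$ with $\mathbb E\zeta^{\langle p-1\rangle}=0$ satisfies $|\mathbb E\zeta|^p\le\kappa_p^p\,\mathbb E|\zeta|^p$. The laws on a fixed finite set that obey the constraint form a polytope whose vertices have at most two atoms. Each vertex is the law of a multiple of some $\xi_t$, so the claim holds at the vertices. It extends to the polytope by convexity.

Now define, with the infimum taken over finitely valued $\zeta$,
$$v(\alpha,\beta):=\inf\{\kappa_p^p\,\mathbb E|\zeta|^p:\ \mathbb E\zeta=\alpha,\ \mathbb E\zeta^{\langle p-1\rangle}=\beta\}.$$
Mixing laws shows that $v$ is convex. The claim and the choice $\zeta=\alpha\xi$ give $v(\alpha,0)=|\alpha|^p$. Since $v$ is also finite at $\pm(1,1)$, it is finite on the strip $|\beta|<1$. It therefore has a subgradient at $(1,0)$, necessarily of the form $(p,-\lambda)$. Taking $\zeta$ to be the constant $t$, we get
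$$\kappa_p^p|t|^p\ge v(t,t^{\langle p-1\rangle})\ge1+p(t-1)-\lambda t^{\langle p-1\rangle}.$$
This is (5) with $\lambda$ in place of $\lambda_p$, and $t=1$ gives $\lambda\ge1-\kappa_p^p$.

By (4), the two outer expressions have the same expectation at $t=\xi$. They therefore agree at both values of $\xi$. These values are nonzero, so the derivatives agree there too:
$$p\kappa_p^p\xi^{\langle p-1\rangle}+\lambda(p-1)|\xi|^{p-2}=p.$$
Taking expectations yields $\lambda=\lambda_p$. ■

**Theorem 7** *If $u_1,\dots,u_N$ lie in the unit ball of $L^p(\mu)$ and $\sum_j|c_j|=1$, then*
$$\Big\|\sum_jc_ju_j\Big\|^p\le\kappa_p^p+\lambda_p\sum_{j,k}c_jc_k\langle u_j,u_k\rangle_p.\tag{6}$$

**Proof** Absorbing signs into the $u_j$, we may assume that $c_j\ge0$. Let $m:=\sum c_ju_j$. Where $m\ne0$, apply (5) to $t=u_k/m$ and multiply by $|m|^p$. This gives
$$\kappa_p^p|u_k|^p+\lambda_p\,m\,u_k^{\langle p-1\rangle}\ge p\,u_k\,m^{\langle p-1\rangle}-(p-1)|m|^p,$$
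which also holds where $m=0$. Multiply by $c_k$, sum over $k$, and integrate. The right side becomes $\|m\|^p$. ■

In a Hilbert space, the kernel determines the norm of every linear combination of features. Inequality (6) says that in $L^p$ the kernel still bounds this norm, but only down to the level $\kappa_p$.

For $p=4$ the constants follow from the identity
$$\tfrac4{27}t^4+\tfrac89t^3-4t+3=\tfrac1{27}(2t^2+6t-9)^2.$$
The variable of mean one carried by the two roots has second moment $3/2$ and third moment $0$, so it is extremal. Hence
$$\kappa_4=(4/27)^{1/4}\approx0.6204,\qquad\lambda_4=8/9.$$
For fixed $t>1$, the quotient in (2) tends to $1$ as $p\to\infty$, and to $(t-1)/(t+1)$ as $p\to1$. Thus $\kappa_p\to1$ at both ends of the range.

## 4. Sharp Bounds for Standard Learning Problems

In this section $p\in(1,\infty)\setminus\{2\}$, and $\mathcal W$ is a closed subspace of some $L^p(\mu)$ that contains every $\ell^p(\mathbb N_d)$ isometrically. Examples are the infinite dimensional $L^p$ spaces and the Sobolev spaces on $\mathbb R^d$ with norm $(\sum_{|\alpha|\le k}\|\partial^\alpha f\|_p^p)^{1/p}$. For $\kappa_p<\gamma\le1$ put
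$$\Lambda(\gamma):=\frac{\lambda_p}{\gamma^p-\kappa_p^p}.$$
By Lemma 6, $\Lambda(\gamma)\ge1$. The symbols $c_p$ and $C_p$ denote positive constants that depend only on $p$ and may change between statements.

**Lemma 8** *The space $\mathcal W$ contains a $\gamma$-aligned orthonormal system of size $N$ in each of the following cases:*

*(a) $\gamma\le\kappa_p$ and $N$ is arbitrary;*

*(b) $\kappa_p<\gamma\le1$ and $N\le\Lambda(\gamma)-C_p$.*

**Proof** It suffices to work in $L^p$ of a finite probability space. For (a), let $\xi^{(1)},\dots,\xi^{(N)}$ be independent copies of $\xi$, and set $u_j:=\kappa_p\xi^{(j)}$ and $w:=1$. By (4), $\|u_j\|=1$ and $[u_j,w]=\kappa_p$. For $j\ne k$,
$$[u_j,u_k]=\kappa_p^p\,\mathbb E\xi\;\mathbb E\xi^{\langle p-1\rangle}=0.$$
Part (b) replaces independence by sampling without replacement and is proved in the appendix. ■

### 4.1 Classification

**Theorem 9** *The critical margin of $\mathcal W$ is $\kappa_p$. More precisely:*

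*(a) If $0<\gamma\le\kappa_p$, then $R_n(\mathcal W,\gamma)=1/2$ for every $n$. This remains true for tasks with $b=0$ whose kernel is the identity matrix.*

*(b) If $\kappa_p<\gamma\le1$, then for every $n$,*
$$c_p\min\Big\{1,\frac{\Lambda(\gamma)}{n+1}\Big\}\le R_n(\mathcal W,\gamma)\le\frac{3\Lambda(\gamma)}{n+1}.$$

**Proof** Part (a) follows from Lemmas 8(a) and 4 and the proof of Lemma 2.

For (b), let $A$ be a shattered matrix of size $2k$. The numbers $B_{jl}:=\langle u_j,u_l\rangle_p$ lie in $[-1,1]$. They are the same for all realizations of $A$, since $\|u_l\|^2=A_{ll}$. Lemma 5 and (6) give $\gamma^p\le\kappa_p^p+\lambda_p/k$, that is, $k\le\Lambda(\gamma)$. Together with Lemmas 8(b) and 4, this shows that
$$\max\{2,\Lambda(\gamma)-C_p-1\}\le D(\mathcal W,\gamma)\le2\Lambda(\gamma)+1.$$
The result follows from Lemma 2. ■

The obstruction does not require exponentially many coordinates. Let $\gamma<\kappa_p$. By continuity, we can choose $\xi_t$ with $|\mathbb E\xi_t|>\gamma\|\xi_t\|_p$ and with probabilities that are multiples of $1/r$ for some prime $r$. Regard it as a function on the field $\mathbb F_r$, and compose it with pairwise nonproportional linear forms on $\mathbb F_r^s$. This produces at least $r^{s-1}$ pairwise independent copies, and the proof of Lemma 8(a) uses only pairwise independence. Thus $D(\ell^p(\mathbb N_d),\gamma)\ge d/r^2$. Below the threshold, kernel rules need a sample of size at least proportional to the dimension to reach a small error.

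Nor is the obstruction confined to the identity matrix.

**Proposition 10** *Let $K$ be a symmetric matrix with unit diagonal and least eigenvalue $\sigma>0$. Then $K$ is shattered in $L^p[0,1]$ at margin $\sigma^{1/p}\kappa_p$.*

**Proof** Write $K=\sigma I+(1-\sigma)K_0$, where $K_0$ is the Gram matrix of Euclidean unit vectors $g_j$. Gaussian variables embed Euclidean space isometrically in $L^p[0,1]$. With $u_j$ as in Lemma 8(a), set
$$\Phi(j):=\big(\sigma^{1/p}y_ju_j,\ (1-\sigma)^{1/p}g_j\big)\in L^p\oplus_pL^p\cong L^p.$$
These unit vectors have kernel $K$, and $w:=(1,0)$ gives the stated margin. ■

For example, the Gaussian kernel $e^{-(x-x')^2}$ has $\sigma>0.999$ on every finite subset of $3\mathbb Z$.

### 4.2 The Kernel Perceptron

Suppose now that points of a task with margin $\gamma$ and $b=0$ arrive in an arbitrary order, and that each label is revealed after it has been predicted. Let $M(\gamma)$ be the least worst-case number of mistakes of a deterministic rule that knows $X$ and $G$.

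Consider the symmetric function
$$H(x,x'):=\tfrac12\big(\langle\Phi(x),\Phi(x')\rangle_p+\langle\Phi(x'),\Phi(x)\rangle_p\big).$$
It is computable from $G$, and for unit features it is the symmetric part of $G$. The *$H$-perceptron* predicts the sign of $\sum_sy_sH(x_s,x)$, where the sum runs over its earlier mistakes and ties are resolved as $+1$. We analyze it by the argument of Novikoff (1962), with (6) in place of the Hilbert space norm.

**Theorem 11** *If $\gamma\le\kappa_p$, then $M(\gamma)=\infty$. If $\kappa_p<\gamma\le1$, then the $H$-perceptron makes at most $\Lambda(\gamma)$ mistakes, and*
$$\Lambda(\gamma)-C_p\le M(\gamma)\le\Lambda(\gamma).$$

**Proof** Let $(x_t,y_t)$, $t\in\mathbb N_T$, be the first $T$ mistakes. For each $t$ we have $\sum_{s<t}y_sy_tH(x_s,x_t)\le0$ and $H(x_t,x_t)\le1$. By symmetry,
$$\sum_{s,t}y_sy_tH(x_s,x_t)\le T.$$
On the other hand, (3) gives $\|T^{-1}\sum_ty_t\Phi(x_t)\|\ge\gamma$. Inequality (6) with $c_t=y_t/T$ yields $\gamma^p\le\kappa_p^p+\lambda_p/T$, which is the upper bound.

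For the lower bounds, present the points of a shattered identity matrix in turn and contradict every prediction. By Lemma 4 the resulting labels come from an admissible task. Lemma 8 supplies the required sizes. ■

### 4.3 Noiseless Regression

Replace the labels by the exact values of $f:=[\Phi(\cdot),w]$, where $\|w\|\le1$. Let $\mathcal E_n$ be the minimax value of $\mathbb E|\hat f(x)-f(x)|$ over kernel rules. For comparison, the minimal norm interpolant, which uses $\Phi$, has error $O(n^{1/\min\{p,2\}-1})$ by the usual symmetrization argument and the type inequality of $L^p$.

**Theorem 12** *For every $n\ge1$,*
$$\kappa_p\le\mathcal E_n\le\kappa_p+C_pn^{-1/3}.$$

**Proof** In the tasks given by Lemmas 8(a) and 4, $f(j)=\kappa_py_j$. For uniformly random $y$, every prediction at an unseen point has expected error at least $\kappa_p$. Taking $P$ uniform and letting $N\to\infty$ proves the lower bound.

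For the upper bound, set $\eta:=n^{-1/3}$ and $\gamma:=\kappa_p+\eta$. We may assume that $\gamma\le1$, since otherwise $\hat f=0$ suffices. For each level $r\in\eta\mathbb Z\cap[-3,3]$, the set $X_r:=\{x:|f(x)-r|\ge\gamma\}$ with labels $\operatorname{sgn}(f-r)$ has margin $\gamma$. Run the rule of Lemma 2 on the sample points in $X_r$, with an arbitrary output where it is undefined.

The number $n_r$ of these sample points is binomial, and $D(\mathcal W,\gamma)\le3\Lambda(\gamma)$. So the probability that the test point lies in $X_r$ and is misclassified is at most
$$P(X_r)\,\mathbb E\frac{3\Lambda(\gamma)}{n_r+1}\le\frac{3\Lambda(\gamma)}{n+1}\le\frac{C_p}{\eta n}.$$

Let $\hat f(x)$ be the largest level with prediction $+1$, or $0$ if there is none. If no such misclassification occurs at any level, then $f(x)-\gamma-\eta<\hat f(x)<f(x)+\gamma$. The error never exceeds $4$, and there are at most $7/\eta$ levels. Hence $\mathcal E_n\le\kappa_p+2\eta+C_p/(\eta^2n)$. ■

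## 5. General Feature Spaces

### 5.1 Type, Cotype and Renorming

Recall that $\ell^p$ is *finitely representable* in $\mathcal W$ if every $\ell^p(\mathbb N_d)$ embeds in $\mathcal W$ with distortion arbitrarily close to one. Such embeddings perturb the kernel, and an arbitrarily small perturbation could reveal the labels to a kernel rule. We remove the perturbation by a fixed point argument.

**Theorem 13** *Let $p\in(1,\infty)\setminus\{2\}$, and let $\ell^p$ be finitely representable in a feature space $\mathcal W$. Then for every $\gamma<\kappa_p$, the space $\mathcal W$ contains $\gamma$-aligned orthonormal systems of all sizes. In particular, $\kappa(\mathcal W)\ge\kappa_p$.*

**Proof** Fix $N\ge2$ and $\eta>0$, and let $\Omega$ be the two-point probability space of $\xi$. Let $V$ be the $\ell^p$ sum of $L^p(\Omega^N)$ and of one copy of $L^p(\Omega)$ for each ordered pair $(j,k)$ with $j\ne k$.

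For $z=(z_{jk})$ in the cube $Q:=[-\eta,\eta]^{N(N-1)}$, define $v_j(z)\in V$ to have the components

- $\kappa_p\xi^{(j)}$ in the first summand;
- $z_{jk}^{\langle1/p\rangle}\xi$ in each summand $(j,k)$;
- the constant $|z_{kj}|^{1/p}$ in each summand $(k,j)$;
- zero in all other summands.

These vectors depend continuously on $z$. By (4),
$$\langle v_j(z),v_k(z)\rangle_p=z_{jk}\quad(j\ne k),\qquad1\le\|v_j(z)\|^p\le1+2N\eta\kappa_p^{-p}.$$

Choose linear maps $T_i:V\to\mathcal W$ with $\|v\|\le\|T_iv\|\le(1+1/i)\|v\|$. When differentiable convex functions on a finite dimensional space converge pointwise to a differentiable function, their gradients converge uniformly on compact sets (Rockafellar, 1970, Theorem 25.7). Applying this to $\|T_i\cdot\|^p/p$, we see that the continuous maps
$$F_i(z):=\big(\langle T_iv_j(z),T_iv_k(z)\rangle_p\big)_{j\ne k}$$
converge uniformly on $Q$ to the identity. For large $i$, the map $z\mapsto z-F_i(z)$ sends $Q$ into itself. Brouwer's theorem gives $z\in Q$ with $F_i(z)=0$. The vectors $u_j:=T_iv_j(z)/\|T_iv_j(z)\|$ then satisfy $[u_j,u_k]=\delta_{jk}$.

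The expectation of the first component defines a functional of norm at most one on $T_iV$. Extend it by the Hahn–Banach theorem to a functional $[\cdot,w]$ with $\|w\|\le1$. Then
$$[u_j,w]\ge\frac{\kappa_p}{(1+1/i)(1+2N\eta\kappa_p^{-p})^{1/p}},$$
which exceeds $\gamma$ for small $\eta$ and large $i$. ■

For an infinite dimensional feature space, let $p_-$ be the supremum of its Rademacher types and $p_+$ the infimum of its cotypes. Uniform convexity implies $1<p_-\le2\le p_+<\infty$. The theorem of Maurey and Pisier (1976) states that $\ell^{p_-}$ and $\ell^{p_+}$ are finitely representable in the space. We put $\kappa_2:=0$, in agreement with (2).

**Corollary 14** *Every infinite dimensional feature space satisfies $\kappa(\mathcal W)\ge\max\{\kappa_{p_-},\kappa_{p_+}\}$. In particular, every feature space isomorphic to an infinite dimensional $L^p$ space has critical margin at least $\kappa_p$.*

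The second statement holds because $p$ is one of the two indices of $L^p$. Thus the standard norm of $L^p$ has the smallest critical margin among all its uniformly convex and uniformly Fréchet differentiable renormings.

By the corollary, $\kappa(\mathcal W)=0$ forces $p_-=p_+=2$. The following example, verified in the appendix, shows that it does not force Hilbertian structure.

**Proposition 15** *Let $p_i\in[3/2,2)$ and $d_i\in\mathbb N$ satisfy $p_i\to2$ and $d_i^{1/p_i-1/2}\to\infty$. The $\ell^2$ sum $\mathcal W$ of the spaces $\ell^{p_i}(\mathbb N_{d_i})$ is a feature space with $\kappa(\mathcal W)=0$ that is not isomorphic to a Hilbert space.*

### 5.2 The Critical Margin as a Measure of Indefiniteness

Proposition 12 of Zhang et al. (2009) shows that s.i.p. kernels can be indefinite. We measure the extent of this by
$$\delta(\mathcal W):=\sup\{\|\mathbb EU\|:\ \mathbb E[U,U']\le0\}.$$
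Here $U$ ranges over finitely valued random unit vectors, and $U'$ is an independent copy of $U$. If $V$ is a feature space and $1<r<\infty$, then $\ell^r(V)$ is also a feature space (Day, 1941). For such spaces, indefiniteness accounts exactly for the failure of the kernel trick.

**Theorem 16** *Let $\mathcal W=\ell^r(V)$, where $V$ is a feature space and $1<r<\infty$. Then $\kappa(\mathcal W)=\delta(\mathcal W)$, and this number is zero if and only if the norm of $\mathcal W$ comes from an inner product.*

**Proof** If the norm comes from an inner product, then $\mathbb E[U,U']=\|\mathbb EU\|^2$, so $\delta(\mathcal W)=0$. Lemma 5 with $B=A$ gives $k\le\gamma^{-2}$, so $\kappa(\mathcal W)=0$.

Assume from now on that it does not. Then the s.i.p. is not additive in its second variable, since additivity would imply the parallelogram law. Choose $u,v,z$ with $[z,u]+[z,v]-[z,u+v]<0$. For small $\varepsilon>0$, the vectors $a_1:=u$, $a_2:=v$ and $a_3:=\varepsilon z-u-v$ satisfy
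$$\sum_{j,k}[a_j,a_k]=\varepsilon\sum_k[z,a_k]<0.$$
Let $Y$ equal $a_j/\|a_j\|$ with probability proportional to $\|a_j\|$. Then $\mathbb E[Y,Y']=-\beta_0$ for some $\beta_0>0$. In particular $\mathbb EY\ne0$, so $\delta(\mathcal W)>0$.

We next prove $\kappa(\mathcal W)\ge\delta(\mathcal W)$. Suppose that $\mathbb E[U,U']=-\beta\le0$ and $\mathbb EU\neq0$. Take independent copies $U_1,\dots,U_N$ on a finite probability space $\Omega$. With $\tau:=\beta/(1+\beta)$, put
$$u_j:=\big((1-\tau)^{1/r}U_j,\ \tau^{1/r}\big)\in L^r(\Omega;\mathcal W)\oplus_r\mathbb R.$$
This space embeds isometrically in $\mathcal W$. The $u_j$ are unit vectors, and $[u_j,u_k]=-(1-\tau)\beta+\tau=0$ for $j\ne k$. Taking the expectation of the first component is a contraction into $\mathcal W\oplus_r\mathbb R$. It sends all the $u_j$ to one vector, whose norm is at least $\|\mathbb EU\|$. A norming functional of that vector shows that the system is $\|\mathbb EU\|$-aligned, and Lemma 4 applies.

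Conversely, let $D(\mathcal W,\gamma)=\infty$ and $\varepsilon>0$. Apply Lemma 5 with $B=A$ and $k\ge1/(\varepsilon\gamma^2)$. The number $\rho:=\sum_j\|c_ju_j\|$ lies in $[\gamma,1]$. Let $U$ equal $c_ju_j/\|c_ju_j\|$ with probability $\|c_ju_j\|/\rho$. Then
$$\|\mathbb EU\|\ge\gamma,\qquad\mathbb E[U,U']\le\frac1{k\rho^2}\le\varepsilon.$$
With $\tau:=\varepsilon/(\varepsilon+\beta_0)$, consider the random unit vector
$$Z:=\big((1-\tau)^{1/r}U,\ \tau^{1/r}Y\big)\in\mathcal W\oplus_r\mathcal W\cong\mathcal W.$$
It satisfies $\mathbb E[Z,Z']\le0$ and $\|\mathbb EZ\|\ge(1-\tau)^{1/r}\gamma$. Letting $\varepsilon\to0$ gives $\delta(\mathcal W)\ge\gamma$. ■

## 6. Conclusion

In infinite dimensional $L^p$ with $1<p<\infty$ and $p\ne2$, the s.i.p. kernel supports learning, uniformly over feature maps, down to the resolution $\kappa_p$ and no further. The interpolation and support vector schemes of Zhang et al. (2009) therefore cannot be replaced, with comparable guarantees, by schemes that use only $G$. The same limit applies to any predictor built on their kernel principal components, since these are computed from $G$. Above the threshold, a simple perceptron is nearly optimal for hyperplanes through the origin.

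Our lower bounds concern the kernel (1). They do not apply to algorithms with other access to the features, such as tensor kernels. We have not characterized all feature spaces with critical margin zero. Corollary 14 and Proposition 15 show that these spaces have type and cotype indices equal to 2, but need not be isomorphic to Hilbert spaces.

## Appendix A.

**Proof of Lemma 8(b)** Let $\xi$ take the values $a>0$ and $-s_0<0$, the latter with probability $\theta_0\in(0,1)$. For $(\theta,s)$ near $(\theta_0,s_0)$, let $\zeta$ equal $-s$ with probability $\theta$ and $a$ otherwise. The quantities
$$\alpha:=\mathbb E\zeta,\qquad\beta:=\mathbb E\zeta^{\langle p-1\rangle},\qquad\chi:=\mathbb E|\zeta|^p$$
are smooth in $(\theta,s)$. At $(\theta_0,s_0)$ they equal $1$, $0$ and $\kappa_p^{-p}$. Taking the expectation of (5) at $t=\zeta/\alpha$ shows that
$$\Delta:=\kappa_p^p+\lambda_p\frac{\alpha\beta}\chi-\frac{\alpha^p}\chi\ge0.$$
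Since $\Delta$ vanishes at $(\theta_0,s_0)$, so does its gradient.

At that point, $\partial_s(\alpha\beta/\chi)=-(p-1)\theta_0s_0^{p-2}\kappa_p^p\ne0$. For large $N$ put $\theta_N:=\lfloor N\theta_0\rfloor/N$. The implicit function theorem gives $s_N=s_0+O(1/N)$ such that $\alpha\beta/\chi=1/N$ at $(\theta_N,s_N)$. At these parameters $\Delta=O(N^{-2})$.

Let $S$ be a uniformly random subset of $\mathbb N_N$ of size $N\theta_N$. Define $u_j(S):=-s_N\chi^{-1/p}$ if $j\in S$, and $u_j(S):=a\chi^{-1/p}$ otherwise. Each $u_j$ is a unit vector, and $\sum_ju_j$ is the constant $N\alpha\chi^{-1/p}$. Therefore
$$\sum_j[u_j,u_k]=\frac{N\alpha\beta}\chi=1=[u_k,u_k].$$
By symmetry all the terms with $j\ne k$ are equal, so they vanish.

With $w:=1$, this orthonormal system is $\gamma_N$-aligned, where
$$\gamma_N^p=\frac{\alpha^p}\chi=\kappa_p^p+\frac{\lambda_p}N-O(N^{-2}).$$
Hence there are $C>0$ and an integer $N_0$, depending only on $p$, such that $\gamma_N^p\ge\kappa_p^p+\lambda_p/(N+C)$ for $N\ge N_0$. If $N\le\Lambda(\gamma)-C-N_0$, then $\gamma_{N+N_0}\ge\gamma$. Any $N$ vectors from the system of size $N+N_0$ are then as required. ■

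**Proof of Proposition 15** The summands have a common modulus of convexity, and so do their duals. Hence $\mathcal W$ is a feature space (Day, 1941). The unit vector basis shows that the $i$th summand has type 2 constant at least $d_i^{1/p_i-1/2}$. Thus $\mathcal W$ is not isomorphic to a Hilbert space.

Suppose that $D(\mathcal W,\gamma)=\infty$ for some $\gamma>0$. The expression $(u^*-v^*)(u-v)$ is always nonnegative. By uniform convexity, it is at least some $c>0$ whenever $u,v$ lie in the unit ball and $\|u-v\|\ge\gamma$ (Xu, 1991). Fix $\varepsilon>0$ with
$$20\varepsilon<c,\qquad(\gamma/2+\varepsilon)^2+5\varepsilon<\gamma^2,\tag{7}$$
and fix an integer $k\ge1/\varepsilon$.

We first split off a part on which the s.i.p. is almost symmetric. Put $e_p:=\max_{0\le t\le1}|t^{p-1}-t|$, so that $e_p\to0$ as $p\to2$. For real $s$ and $t$,
$$|st^{\langle p-1\rangle}-ts^{\langle p-1\rangle}|\le e_p(|s|^p+|t|^p).$$
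Summing over coordinates and using homogeneity gives $|[u,v]-[v,u]|\le2e_p\|u\|\|v\|$ in $\ell^p$. By the Cauchy–Schwarz inequality, we can therefore write $\mathcal W=F\oplus_2T$, with $F$ finite dimensional and
$$|[u,v]-[v,u]|\le\varepsilon\|u\|\|v\|,\qquad u,v\in T.\tag{8}$$
By compactness, partition the unit ball of $F$ into finitely many cells, say $L$, on each of which both $h$ and $h^*$ vary by at most $\varepsilon$.

By Ramsey's theorem, there are a shattered matrix $A$ of size $2kL$ and a number $a\in[-1,1]$ such that $|\frac12(A_{jl}+A_{lj})-a|\le\varepsilon$ for all $j\ne l$. Realize a labeling $y$ with $kL$ signs of each kind by vectors $u_j=(h_j,t_j)\in F\oplus_2T$. Keep $k$ positive indices whose $h_j$ share a cell, and $k$ negative indices whose $h_j$ share a cell. Let $h_+$ and $h_-$ be points of these two cells.

On the retained indices put $c_j:=y_j/(2k)$, and set
$$h:=\sum c_jh_j,\qquad g:=\sum c_jh_j^*,\qquad t:=\sum c_jt_j.$$
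Since $\sum c_j=0$, averaging (3) gives $\|h\|^2+\|t\|^2\ge\gamma^2$. For the same reason,
$$\sum_{j,l}c_jc_lA_{jl}=\sum_{j,l}c_jc_l\Big(\frac{A_{jl}+A_{lj}}2-a\Big)\le\varepsilon+\frac1k\le2\varepsilon.$$

On the other hand, $h$ and $g$ are within $\varepsilon$ of $\frac12(h_+-h_-)$ and $\frac12(h_+^*-h_-^*)$, respectively. Using (8) and $\sum_lc_l[t_l,t]=\|t\|^2$, we obtain
$$\sum_{j,l}c_jc_lA_{jl}=g(h)+\sum_lc_l[t,t_l]\ge\tfrac14(h_+^*-h_-^*)(h_+-h_-)+\|t\|^2-3\varepsilon.$$
Hence $\|t\|^2\le5\varepsilon$ and $(h_+^*-h_-^*)(h_+-h_-)\le20\varepsilon<c$. The second inequality forces $\|h_+-h_-\|<\gamma$, so $\|h\|<\gamma/2+\varepsilon$. By (7), $\|h\|^2+\|t\|^2<\gamma^2$, a contradiction. ■
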